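\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\mP}{\overline{\mathbb{P}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rad}{\mathrm{rad}}
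\newcommand{\unc}{\mathrm{unc}}
\newcommand{\alg}{\texttt{HERON}}
\newcommand{\plan}{\texttt{Plan}}

\begin{document}

\title{Learning and Planning from a Base Policy\\ in All Predictive State Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reinforcement learning in Predictive State Representations (PSRs) with no regularity condition, no known core tests and no optimization oracle. The learner has a base policy and can reset the system to histories it has seen. It competes with all history-dependent policies whose trajectories are at most $C$ times as likely as under the base policy. We give an algorithm that does so in every PSR of rank $d$. Its number of interactions is polynomial in $d$, $C$, the horizon $H$, the numbers of actions and observations, and $1/\eps$. Its running time is quasi-polynomial. The main ingredient is a planning theorem for \emph{arbitrary} stochastic environments: soft policy iteration with a slowly decreasing temperature needs only $O(\log(C/\eps)\log(1/\eps))$ iterations, whatever the horizon. It can therefore be run by nested simulation, and the horizon disappears from the exponent of sparse sampling. We also prove that general environments require quasi-polynomially many simulator calls, with an exponent that matches ours up to a factor $\log\log C$ at constant accuracy. As special cases, we obtain globally near-optimal policies in quasi-polynomial time for optimal stopping and for control with polylogarithmically many switches, in any POMDP.
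\end{abstract}

\section{Introduction}

Predictive State Representations (PSRs) describe a partially observable system through the probabilities of future events given the past \cite{littman}. Their basic complexity parameter is the rank $d$ of the matrix of these probabilities. A POMDP with $S$ latent states has rank at most $S$.

Zhan, Uehara, Sun and Lee \cite{zhan} proved the first polynomial sample bound for finding a near-optimal policy in a PSR, and \cite{chen,omle,huang} sharpened and extended it. These results require known core tests and a regularity condition, which says that the core tests reveal the state robustly. The algorithms also call oracles for maximum likelihood and for planning. There are good reasons for both restrictions. Combination locks have rank two and need exponentially many samples, and planning in a known POMDP is PSPACE-hard \cite{pt}.

In the hard instances, the learner knows no policy that ever produces good behavior. In applications there is often a \emph{base policy}, such as a heuristic or a pretrained model, that behaves well once in a while. Suppose that the trajectories of some good policy are at most $C$ times as likely as under the base policy. If the environment is deterministic, the problem is then easy: draw about $C$ trajectories and replay the best. If the environment is stochastic, this fails, because the agent cannot replay the observations. The good policy is now a decision tree of exponential size, and it may differ slightly from the base policy at every step. Sparse sampling \cite{kmn}, the general tool for such trees, takes time exponential in the horizon. This leads to our question:
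\begin{center}
\emph{Does a base policy make every PSR tractable, statistically and computationally?}
\end{center}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{l|c|c|c|c}
\toprule
 & Environment & Benchmark & Interactions & Computation\\
\midrule
\cite{zhan,chen,omle,huang} & regular PSR, known tests & all policies & polynomial & oracles\\
\cite{gmr} & observable POMDP & all policies & quasi-polynomial & quasi-polynomial\\
\cite{lm} & low rank, no actions & prediction & polynomial$^\dagger$ & polynomial\\
\cite{kmn} & arbitrary & all policies & exponential$^\dagger$ & exponential\\
\midrule
Theorem~\ref{thm:main} & any PSR & covered policies & polynomial$^\dagger$ & quasi-polynomial\\
Theorem~\ref{thm:plan} & arbitrary & covered policies & quasi-polynomial$^\dagger$ & quasi-polynomial\\
\bottomrule
\end{tabular}
\caption{Guarantees under partial observability. A dagger marks the use of resets. The bounds in the last two rows also depend on the coverage level $C$. By Theorem~\ref{thm:lower}, the last row cannot be made polynomial.}
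\end{table}

\paragraph{Contributions.} We answer the question positively, with quasi-polynomial running time.
\begin{enumerate}
\item We give an oracle-free algorithm whose only structural assumption is low rank.
\begin{theorem*}[Informal]
In every PSR of rank $d$ with resets, and for every base policy, one can learn a policy that is within $\eps$ of all $C$-covered policies from $\poly(d,C,H,|\A|,|\Ob|,1/\eps)$ interactions, in quasi-polynomial time.
\end{theorem*}
\item We show that planning against covered policies takes quasi-polynomial time in \emph{every} environment with a simulator. The key is a horizon-free property of soft policy iteration. If the current policy trails a comparator by at most $\delta$ temperature units at every history, then after one iteration it trails by at most $\delta-1+e^{-\delta}$.
\item We prove that general environments require $H^{\Omega(\log C/\log\log C)}$ simulator calls at constant accuracy, against our upper bound $H^{O(\log C)}$. Stochastic observations therefore have a superpolynomial statistical price, which low rank removes.
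\item We derive global optimality, without regularity, for problems with few feasible action sequences. For optimal stopping with a simulator, the cost is quasi-polynomial in $H$ and $1/\eps$ together. The scheme of \cite{gc} is exponential in a power of $1/\eps$.
\end{enumerate}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Relative entropy, in nats, is $\KL$, and total variation distance is $\TV$. The notation $\widetilde O$ hides logarithmic factors in all problem parameters.

\paragraph{Organization.} Section~\ref{sec:prelim} defines the model and the benchmark. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the upper bounds, apart from an estimation lemma that is proved in Appendix~\ref{app:est}. Section~\ref{sec:examples} gives examples. Appendix~\ref{app:lower} proves the lower bounds.

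\subsection{Related Work}

\paragraph{PSRs and their learning algorithms.} Learning hidden Markov models from independent trajectories is as hard as learning noisy parities \cite{mr}. Kakade, Krishnamurthy, Mahajan and Zhang \cite{kkmz} proposed conditional sampling to avoid this barrier. Liu and Moitra \cite{lm} showed that it makes every uncontrolled low-rank process learnable in polynomial time. We need a controlled version that works for adaptively chosen policies, whose trajectory laws can have exponential rank. Our estimator solves a linear program over the whole history and is analyzed with an elliptical potential. We take these two ideas from the work of Golowich, Liu and Shetty on low logit rank \cite{gls}. Alternating between a base policy and the policy planned in the current model is due to Ross and Bagnell \cite{rb}.

\paragraph{Provably efficient planning.} Quasi-polynomial planners are known for observable POMDPs \cite{gmrplan} and for decodable POMDPs \cite{djs}. For arbitrary environments, sparse sampling \cite{kmn} and its entropy-regularized refinement \cite{grill} have the horizon, or the effective horizon of the discount factor, in the exponent. Soft policy iteration is a standard method \cite{geist}, and its usual convergence rates depend on the discount factor \cite{cen}. The view of policy iteration as Newton's method \cite{pb} and the use of nested rollouts \cite{cazenave} are also classical. To our knowledge, the horizon-free bound of Lemma~\ref{lem:contract} and its consequences are new.

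\paragraph{Coverage by a base policy.} Trajectory-level coverage is widely used to analyze the post-training of language models \cite{bon,fmr}, and we use the tail form of \cite{coverage}. When the agent controls all the randomness, KL-regularized control is a linear problem \cite{todorov}. Our difficulty is the randomness that the agent does not control.

\section{Preliminaries}\label{sec:prelim}

\subsection{Predictive State Representations}

An environment has a horizon $H$, a finite action set $\A$ and a finite observation set $\Ob$. At step $h$ the agent plays $a_h$ and sees $o_h\sim\BP(\cdot\mid\tau_{h-1},a_h)$. Here $y_h=(a_h,o_h)\in\Sigma:=\A\times\Ob$, and $\tau_h=(y_1,\dots,y_h)$ is the history. We write $\tau_{h+1:j}=(y_{h+1},\dots,y_j)$. The total reward is a known function $r(\tau_H)\in[0,1]$.

\paragraph{Policy and value.} A policy gives a distribution $\pi(\cdot\mid\tau)$ over actions for each history. Let $\pi(\tau_h)=\prod_{l\le h}\pi(a_l\mid\tau_{l-1})$ and $\BP(\tau_h)=\prod_{l\le h}\BP(o_l\mid\tau_{l-1},a_l)$. The trajectory law is $\BP^\pi(\tau)=\pi(\tau)\BP(\tau)$, and the value is $V^\pi=\E^\pi[r(\tau_H)]$. A history is \emph{reachable} if $\BP(\tau)>0$.

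\paragraph{Tests and rank.} A \emph{test} at level $h$ is a sequence $\omega$ of at most $H-h$ symbols of $\Sigma$. We write $\BP(\omega\mid\tau_h)$ for the probability of its observations when its actions are played after $\tau_h$. The empty test has probability one. The function $q_\tau=\BP(\cdot\mid\tau)$ on tests is the \emph{predictive state} of $\tau$.

\begin{definition}
An environment is a PSR of rank at most $d$ if, for each $h$, the predictive states of the reachable histories of length $h$ span a space of dimension at most $d$.
\end{definition}

Histories in \cite{zhan} end with an action. A PSR of rank $d$ in that convention has rank at most $d|\A|$ in ours.

\paragraph{Resets.} A \emph{simulator call} at $(\tau,a)$ returns an independent sample from $\BP(\cdot\mid\tau,a)$. This is the controlled form of the conditional sampling model of \cite{kkmz,lm}. In a POMDP, it redraws the latent state from its posterior. An episode counts as $H$ calls. Our algorithms call the simulator only at histories that it has already produced.

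\subsection{Learning Objective}

We are given an arbitrary base policy $\mu$. Evaluations of $\mu$ and $r$, and arithmetic operations, have unit cost. For a policy $\pi$ and $C\ge1$, define
\[
g^\pi(\tau)=\frac{\pi(\tau)}{\mu(\tau)},\qquad
\unc_C(\pi)=\BP^\pi\big(g^\pi(\tau_H)>C\big),\qquad
V^*_C=\sup_\pi\big\{V^\pi-\unc_C(\pi)\big\}.
\]
We call $\pi$ \emph{$C$-covered} if $\unc_C(\pi)=0$. Our goal is a policy of value at least $V_C^*-\eps$. It competes with every policy, less the mass of that policy's uncovered trajectories. If $\mu$ is uniform and $C=|\A|^H$, then $V_C^*$ is the global optimum.

The analysis uses a second measure of distance from $\mu$.

\begin{definition}
The radius of $\pi$ is
\[
\rad(\pi)=\max_{h,\tau_h}\ \E^\pi\bigg[\sum_{l=h}^{H-1}\KL\big(\pi(\cdot\mid\tau_l)\,\|\,\mu(\cdot\mid\tau_l)\big)\ \bigg|\ \tau_h\bigg].
\]
\end{definition}

\section{Algorithm: \alg}\label{sec:alg}

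Our algorithm, \underline{H}orizon-fr\underline{E}e \underline{R}ollouts with c\underline{O}oli\underline{N}g (\alg), repeats three steps.

\begin{itemize}
\item \textbf{Planning.} The planner (Algorithm~\ref{alg:plan}) runs $K$ iterations of soft policy iteration. It never stores a policy. Level $k$ estimates the action values that it needs by rolling out level $k-1$. For a radius $B\ge0$ and an accuracy $\eps_0\in(0,1/2]$, its parameters are
\begin{equation}\label{eq:planpar}
b=B+2,\quad K=\Big\lceil5b\ln\frac2{\eps_0}\Big\rceil,\quad
\lambda_k=\frac1b\Big(1+\frac1{4b}\Big)^{-k},\quad
N=\Big\lceil\frac{144|\A|H^4}{\lambda_K^4}\Big\rceil.
\end{equation}
The \emph{planned policy} draws its action at $\tau$ from $\plan_K(\tau)$. Every call uses fresh randomness.

\item \textbf{Trajectory collection.} We run one episode of $\mu$ and one episode of the planned policy, and add both to a dataset $\D$.

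\item \textbf{Model estimation.} We use resets to evaluate stored histories on stored tests. The resulting table defines a model through the linear program described below.
\end{itemize}

\begin{algorithm}[t]
\caption{$\plan_k(\tau)$: returns a distribution over actions}\label{alg:plan}
\begin{algorithmic}
\If{$k=0$} \Return $\mu(\cdot\mid\tau)$. \EndIf
\For{$a\in\A$}
\State Simulate $N$ independent continuations of $(\tau,a)$. At each later history $\tau_l$,
\State \quad compute $p_l\gets\plan_{k-1}(\tau_l)$ and draw the next action from $p_l$.
\State Score each continuation by $r(\tau_H)-\lambda_k\sum_l\KL(p_l\,\|\,\mu(\cdot\mid\tau_l))$.
\State Let $\widehat Q(a)$ be the average score, clipped to $[-1,1]$.
\EndFor
\State \Return $p$, where $p(a)\propto\mu(a\mid\tau)\exp(\widehat Q(a)/\lambda_k)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}
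\State \textbf{Input:} rank bound $d$, coverage level $C$, accuracy $\eps$, number of rounds $T$.
\State Set $B=\ln(64C/\eps^2)$, $\eps_0=\eps/4$ and $\D=\emptyset$. Let $\hP_1$ have uniform observations.
\For{$t=1,\dots,T$}
\State Let $\pi_t$ be the planned policy that uses $\hP_t$ as its simulator.
\State Run one episode of $\mu$ and one of $\pi_t$ in the environment, and add them to $\D$.
\State Extend the table $\tP$, and let $\hP_{t+1}$ be the model \eqref{eq:model}.
\EndFor
\State \textbf{Output:} $\widehat\pi=\pi_t$ for a uniformly random $t\in[T]$.
\end{algorithmic}
\end{algorithm}

\paragraph{The table.} Set
\begin{equation}\label{eq:estpar}
\begin{gathered}
\Gamma=2TH(|\Sigma|+1),\qquad \Lambda=2T^2(H^2d+H|\Ob|),\\
\eta=\frac1{320\,TH^2d\Lambda^3\Gamma^2},\qquad \zeta=8d\Lambda\Gamma\eta,\qquad \eta_0=\frac{\eta}{3H\Lambda^3}.
\end{gathered}
\end{equation}
For $0\le h<H$, let $X_h$ be the set of length-$h$ prefixes of trajectories in $\D$. A trajectory $\tau$ has one \emph{probe} at level $h$ for each $j\in\{h,\dots,H-1\}$ and each $y\in\Sigma\cup\{\emptyset\}$. The probe has test $\omega=\tau_{h+1:j}\,y$ and weight $w=\BP(\tau_{h+1:j}\mid\tau_h)$. We store all probes of the trajectories in $\D$. There are at most $\Gamma$ of them per level.

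Let $\tP(\cdot\mid x,a)$ be the empirical distribution of simulator calls at $(x,a)$. It is computed once, when first needed. Let $\tP(\omega\mid x)$ be the product of these estimates along $\omega$, stopped at the first zero. For each stored probe at level $h$, the table contains
\[
\tP(\omega\mid x)\ \ (x\in X_h),\qquad \tP(y'\omega\mid x)\ \ (x\in X_{h-1},\ y'\in\Sigma),\qquad \widetilde w=\tP(\tau_{h+1:j}\mid\tau_h).
\]
Only polynomially many one-step estimates are needed. We use enough calls that, with probability at least $1-1/T$, all of them have entrywise error at most $\eta_0$. By Hoeffding's inequality, this takes $\poly(T,d,H,|\A|,|\Ob|)$ calls in total.

\paragraph{The model.} Given any history $\tau_j=(y_1,\dots,y_j)$ with $j<H$, we look for numbers $m_h$ and vectors $c_h\in\R^{X_h}$ with $m_0=c_0=1$. For each $h\in[j]$ and each stored probe at level $h$, we require
\begin{gather}
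0\le m_h\le m_{h-1},\qquad \|c_h\|_1\le\Gamma m_h,\qquad \sum_x c_h(x)\ge m_h/2,\label{eq:lp1}\\
\bigg|\sum_{x\in X_h}c_h(x)\tP(\omega\mid x)-\sum_{x\in X_{h-1}}c_{h-1}(x)\tP(y_h\omega\mid x)\bigg|\le\zeta\, m_{h-1}\widetilde w.\label{eq:lp2}
\end{gather}
This is a rational linear program of polynomial size, which we solve by a fixed deterministic method. The vector $c_h$ expresses the unnormalized predictive state in terms of stored histories. We then set
\begin{equation}\label{eq:model}
\hP(o\mid\tau_j,a)\ \propto\ \Big(\sum_{x\in X_j}c_j(x)\tP(o\mid x,a)\Big)_+ .
\end{equation}
If the program is infeasible, or if all these numbers vanish, we use the uniform distribution. Thus $\hP$ is a valid environment, and it can be simulated without access to the real one.

\section{Main result}\label{sec:main}

The main theorem assumes nothing about the environment except its rank.

\begin{theorem}\label{thm:main}
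Let the environment be a PSR of rank at most $d$, let $\mu$ be any policy, and let $C\ge1$ and $\eps\in(0,1/2]$. For a suitable $T=\widetilde O(CHd/\eps^2)$, the output of \alg{} satisfies
\[
\E\big[V^{\widehat\pi}\big]\ge V_C^*-\eps .
\]
The algorithm makes $\poly(d,C,H,|\A|,|\Ob|,1/\eps)$ simulator calls, and $\widehat\pi$ makes none. The training time, and the time per decision of $\widehat\pi$, are at most
\[
\poly(d,|\Ob|)\cdot\big(|\A|H\ln(2C)/\eps\big)^{O(\log(C/\eps)\log(1/\eps))}.
\]
\end{theorem}

The proof bounds $V_C^*-V^{\widehat\pi}$ by a nonnegative random variable of mean at most $\eps$. Markov's inequality, repetition and evaluation of the candidates therefore give the usual high-probability version.

The planning part of the result does not use the rank.

\begin{theorem}\label{thm:plan}
In every environment, the planned policy with parameters \eqref{eq:planpar} has value at least $V^\pi-\eps_0$ for all $\pi$ with $\rad(\pi)\le B$. Each decision takes
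\[
\big(|\A|H(B+2)/\eps_0\big)^{O((B+2)\log(1/\eps_0))}
\]
simulator calls and operations. For $B=\ln(64C/\eps^2)$ and $\eps_0=\eps/4$, its value is at least $V_C^*-\eps/2$.
\end{theorem}

This bound is independent of $|\Ob|$, and $H$ does not appear in the exponent. The next theorem shows that the dependence on $C$ is needed, and that the quasi-polynomial form of Theorem~\ref{thm:plan} is intrinsic.

\begin{theorem}\label{thm:lower}
Let $|\A|=2$ and let $\mu$ be uniform. Consider algorithms that guarantee expected value at least $V_C^*-\eps$.
\begin{enumerate}
\item[(a)] Let $\eps\le1/2$ and $H>\log_2C$. On PSRs of rank two, learning a policy that makes no further simulator calls requires at least $C/4-1$ calls.
\item[(b)] Let $C$ exceed an absolute constant, $1/C\le\eps\le1/100$ and $H\ge(\ln C)^{12}$. Put $R=\ln C/\ln(1/\eps)$. On general environments, an algorithm needs
\[
H^{\Omega(\log C/\log(2R))}
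\]
calls before its first action in the worst case, even if it may continue to use the simulator afterwards.
\end{enumerate}
\end{theorem}

In the range of part (b), at accuracy $1/100$, the complexity of planning lies between $H^{\Omega(\log C/\log\log C)}$ and $H^{O(\log C)}$. For $H=C=1/\eps=n$, it lies between $n^{\Omega(\log n)}$ and $n^{O(\log^2n)}$. We do not close these gaps.

\paragraph{Proof techniques.} Nested simulation pays a polynomial factor per level, so the task is to bound the number of levels. Arguments that propagate information backward one step at a time need $H$ levels. We instead exponentiate the amount by which the current policy trails a fixed comparator. Along a rollout of the improved policy, any expected decrease of this exponential is paid for by an increase in value. One iteration thus gains almost a full temperature unit where the deficit is largest. Cooling by a factor $1+\Theta(1/B)$ costs less than this gain.

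\paragraph{Comparison with existing works on PSRs.} Theorem~\ref{thm:main} does not contain the results of \cite{zhan,chen,omle,huang}. Those works need no resets, and the optimal policy of a regular PSR can require an exponentially large $C$. In return, our theorem applies to all PSRs and accounts for all computation. Resets are probably necessary for the time bound. In the noisy parity instance of \cite{mr}, let the last action guess the label. The best guessing policy is $2$-covered, so the same running time from ordinary episodes would learn noisy parities in quasi-polynomial time.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:plan}}\label{sec:proof}

The proof has four steps:
\begin{enumerate}
\item Bound the progress of one exact iteration.
\item Account for cooling and for sampling error.
\item Replace a covered policy by a policy of small radius.
\item Bound the estimation error and combine it with the planning guarantee.
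\end{enumerate}
The first three steps hold in every environment.

\subsection{Step 1: Bound the Progress of One Iteration}

Fix a temperature $\lambda>0$. For a function $W$ on histories, let $(\BP W)(\tau,a)$ be the mean of $W(\tau,a,o)$ over $o\sim\BP(\cdot\mid\tau,a)$. For a distribution $p$ on $\A$, define
\begin{align*}
\T_pW(\tau)&=\langle p,(\BP W)(\tau,\cdot)\rangle-\lambda\KL(p\,\|\,\mu(\cdot\mid\tau)),\\
\T W(\tau)&=\max_p\T_pW(\tau)=\lambda\ln\sum_a\mu(a\mid\tau)e^{(\BP W)(\tau,a)/\lambda}.
\end{align*}
The maximum is attained by the greedy policy $p_W(a\mid\tau)\propto\mu(a\mid\tau)e^{(\BP W)(\tau,a)/\lambda}$.

Call $W$ a \emph{subsolution} if $W=r$ on complete trajectories and $W\le\T W$ elsewhere. The \emph{regularized value} of a policy is its expected reward minus $\lambda$ times its expected remaining sum of KL terms. It is always a subsolution.

\begin{lemma}\label{lem:contract}
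Let $U$ and $W$ be subsolutions with $U-W\le\lambda\delta$ everywhere. Let $W^+$ be the regularized value of $p_W$. Then $W^+\ge W$, and everywhere
\[
U-W^+\le\lambda\,(\delta-1+e^{-\delta}).
\]
\end{lemma}

\begin{proof}
Put $f=(U-W)/\lambda$, $\rho=(\T W-W)/\lambda\ge0$ and $I=(W^+-W)/\lambda$. Below, $\tau'$ is the random successor of $\tau$ under $p_W$. Subtracting $\T W=\T_{p_W}W$ from $W^+=\T_{p_W}W^+$ gives
\begin{equation}\label{eq:I}
I(\tau)=\rho(\tau)+\E[I(\tau')].
\end{equation}
Since $I=0$ on complete trajectories, $I\ge0$ everywhere.

Next, $U\le\T U$ and Jensen's inequality give
\[
f(\tau)-\rho(\tau)\le\frac{\T U(\tau)-\T W(\tau)}{\lambda}
=\ln\sum_ap_W(a\mid\tau)e^{(\BP f)(\tau,a)}\le\ln\E\big[e^{f(\tau')}\big].
\]
Let $\phi=e^{f-\delta}$, which takes values in $(0,1]$. Then
\[
\E[\phi(\tau')]\ge\phi(\tau)e^{-\rho(\tau)}\ge\phi(\tau)-\rho(\tau).
\]
Together with \eqref{eq:I}, this says that $(\phi-I)(\tau)\le\E[(\phi-I)(\tau')]$. On complete trajectories, $\phi-I=e^{-\delta}$. Backward induction gives $I\ge\phi-e^{-\delta}$ everywhere. Hence
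\[
(U-W^+)/\lambda=f-I\le f-e^{f-\delta}+e^{-\delta}\le\delta-1+e^{-\delta},
\]
because $x-e^{x-\delta}$ is increasing for $x\le\delta$.
\end{proof}

The function $U$ need not be optimal. The lemma applies to each comparator separately, however good the policies far from $\mu$ may be.

\subsection{Step 2: Account for Cooling and Sampling}

Fix $\pi$ with $\rad(\pi)\le B$, and let $U_k$ be its regularized value at temperature $\lambda_k$. Let $W_k(\tau)$ be the expectation of
\[
r(\tau_H)-\lambda_k\sum_l\KL(p_l\,\|\,\mu(\cdot\mid\tau_l))
\]
along a rollout from $\tau$ in which each action is drawn from $p_l=\plan_k(\tau_l)$.

\begin{lemma}\label{lem:cool}
For $0\le k\le K$, we have $U_k-W_k\le b\lambda_k$ and $W_k\ge-\frac14\sum_{j=1}^k\lambda_j\ge-1$ everywhere.
\end{lemma}

\begin{proof}
The last inequality holds because $\sum_{j\ge1}\lambda_j=4$. For $k=0$, we have $W_0\ge0$ and $U_0\le1=b\lambda_0$. Now let $k\ge1$ and work at temperature $\lambda=\lambda_k$.

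\emph{Cooling.} Let $W$ be the expected score of a rollout of $\plan_{k-1}$ at the new temperature $\lambda$. Calls use fresh randomness, so $W(\tau)=\E_p[\T_pW(\tau)]$ with $p=\plan_{k-1}(\tau)$. Hence $W$ is a subsolution. Lowering the temperature gives
\[
-1\le W_{k-1}\le W\le1,\qquad U_k\le U_{k-1}+(\lambda_{k-1}-\lambda)B .
\]
Since $\lambda_{k-1}=(1+\frac1{4b})\lambda$, it follows that $U_k-W\le(b+\frac12)\lambda$. Lemma~\ref{lem:contract} and $b\ge2$ now give
\begin{equation}\label{eq:exact}
W\le W^+\le1,\qquad U_k-W^+\le\big(b-\tfrac12+e^{-5/2}\big)\lambda\le\big(b-\tfrac14\big)\lambda .
\end{equation}

\emph{Sampling.} Every output of $\plan_{k-1}$ has relative entropy at most $2/\lambda_{k-1}$ from $\mu$, because of the clipping. So each score in $\plan_k(\tau)$ lies in an interval of length $2H$. Its mean is $(\BP W)(\tau,a)\in[-1,1]$, so clipping does not increase the error. Thus $\xi=\max_a|\widehat Q(a)-(\BP W)(\tau,a)|$ satisfies $\E\xi\le H\sqrt{|\A|/N}$.

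Let $p=\plan_k(\tau)$. It maximizes $\langle p,\widehat Q\rangle-\lambda\KL(p\,\|\,\mu(\cdot\mid\tau))$, so $\T_pW(\tau)\ge\T W(\tau)-2\xi$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|p-p_W(\cdot\mid\tau)\|_1\le\xi/\lambda$. Using $0\le W^+-W\le2$, we obtain
\begin{align*}
\T_pW^+(\tau)&=\T_pW(\tau)+\langle p,\BP(W^+-W)(\tau,\cdot)\rangle\\
&\ge\T W(\tau)+\langle p_W,\BP(W^+-W)(\tau,\cdot)\rangle-2\xi-\xi/\lambda
\ \ge\ W^+(\tau)-3\xi/\lambda .
\end{align*}
Since $W_k(\tau)=\E_p[\T_pW_k(\tau)]$, backward induction over the $H$ steps gives
\[
W_k\ge W^+-\frac{3H^2}{\lambda}\sqrt{\frac{|\A|}N}\ge W^+-\frac\lambda4 .
\]
Together with \eqref{eq:exact}, this proves both claims.
\end{proof}

The value of the planned policy is at least
\[
W_K(\emptyset)\ge V^\pi-(B+b)\lambda_K\ge V^\pi-2e^{-K/(5b)}\ge V^\pi-\eps_0 .
\]
A call of $\plan_k$ makes at most $|\A|NH$ simulator calls, and at most as many calls of $\plan_{k-1}$. Also $1/\lambda_K=O(b\,\eps_0^{-5/4})$. The total cost is therefore $(|\A|Hb/\eps_0)^{O(K)}$. This proves the first two claims of Theorem~\ref{thm:plan}.

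\subsection{Step 3: Pass from Coverage to Radius}

\begin{lemma}\label{lem:radius}
Let $\gamma\in(0,1)$. For every policy $\pi$ there is a policy $\pi'$ with $\pi'(\tau)\le(C/\gamma)\mu(\tau)$ for all $\tau$, such that in every environment
\[
\rad(\pi')\le\ln(C/\gamma^2),\qquad V^{\pi'}\ge V^\pi-\unc_C(\pi)-2\gamma .
\]
\end{lemma}

\begin{proof}
Put $C'=C/\gamma$. We define a function $\bar g$ with values in $[0,C']$ on the histories with $\mu(\tau)>0$, starting from $\bar g(\emptyset)=1$. Given $\bar g(\tau)$, choose values for the actions in the support of $\mu(\cdot\mid\tau)$ such that
\[
\min\Big\{C',\ \bar g(\tau)\frac{\pi(a\mid\tau)}{\mu(a\mid\tau)}\Big\}\le\bar g(\tau,a)\le C',\qquad
\sum_a\mu(a\mid\tau)\bar g(\tau,a)=\bar g(\tau).
\]
This is possible because the lower bounds average to at most $\bar g(\tau)\le C'$. Set $\bar g(\tau,a,o)=\bar g(\tau,a)$.

Let $g'=\gamma+(1-\gamma)\bar g$ and $\pi'(a\mid\tau)=\mu(a\mid\tau)g'(\tau,a)/g'(\tau)$. Where $\mu(\tau)=0$, let $\pi'$ agree with $\mu$. Then $g^{\pi'}=g'\in[\gamma,C']$. The expected remaining KL from $\tau$ equals $\E^{\pi'}[\ln(g'(\tau_H)/g'(\tau))\mid\tau]$, which is at most $\ln(C'/\gamma)$.

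By induction, $\bar g\ge g^\pi$ along every trajectory on which $g^\pi$ never exceeds $C'$. Hence
\[
V^{\pi'}\ge(1-\gamma)\big(V^\pi-\BP^\pi(\max\nolimits_hg^\pi(\tau_h)>C')\big).
\]
Under $\BP^\mu$, the process $g^\pi(\tau_h)$ is a nonnegative supermartingale started at $1$. The maximal inequality gives
\[
\BP^\pi\big(\max\nolimits_hg^\pi(\tau_h)>C'\big)\le\unc_C(\pi)+C\,\BP^\mu\big(\max\nolimits_hg^\pi(\tau_h)>C'\big)\le\unc_C(\pi)+\gamma .\qedhere
\]
\end{proof}

Taking $\gamma=\eps/8$ proves the last claim of Theorem~\ref{thm:plan}.

\subsection{Step 4: Bound the Estimation Error and Combine}

Write $\mathrm{err}_t(\pi)=\TV(\BP^\pi,\hP_t^\pi)$. The following lemma is the only place where the rank is used. Its proof is in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
In a PSR of rank at most $d$, each of $\E\sum_{t=1}^T\mathrm{err}_t(\mu)$ and $\E\sum_{t=1}^T\mathrm{err}_t(\pi_t)$ is at most
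\[
3+2Hd\log_2\big(1+\Gamma d\Lambda^2/\eta^2\big)=\widetilde O(Hd).
\]
\end{lemma}

Fix a policy $\pi$, and take $\pi'$ from Lemma~\ref{lem:radius} with $\gamma=\eps/8$. Let $\widehat V_t$ denote values in the model $\hP_t$. The radius bound for $\pi'$ holds in this model too, so Theorem~\ref{thm:plan} gives $\widehat V_t^{\pi_t}\ge\widehat V_t^{\pi'}-\eps/4$. Moreover,
\[
V^{\pi_t}\ge\widehat V_t^{\pi_t}-\mathrm{err}_t(\pi_t),\qquad
V^{\pi'}-\widehat V_t^{\pi'}\le\sum_{\tau_H}\pi'(\tau_H)\big(\BP(\tau_H)-\hP_t(\tau_H)\big)_+\le\frac{8C}\eps\,\mathrm{err}_t(\mu).
\]
Combining these bounds and taking the supremum over $\pi$ gives
\begin{equation}\label{eq:combine}
V_C^*-V^{\pi_t}\le\frac\eps2+\mathrm{err}_t(\pi_t)+\frac{8C}\eps\,\mathrm{err}_t(\mu).
\end{equation}
By Lemma~\ref{lem:est}, the expected average of the right side is at most $\eps$ for some $T=\widetilde O(CHd/\eps^2)$.

The real environment is used only for $2T$ episodes and for the table. Each simulator call made by the planner is answered by solving one linear program of polynomial size. The bounds on interactions and time follow, which proves Theorem~\ref{thm:main}.\qed

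\section{Examples}\label{sec:examples}

\subsection{Problems with Few Feasible Action Sequences}

Suppose that the agent must produce an action sequence in a set $\mathcal S\subseteq\A^H$, choosing adaptively as observations arrive. Let $\mu$ play a uniformly random element of $\mathcal S$. Every feasible policy is $|\mathcal S|$-covered. It has radius at most $\ln|\mathcal S|$ once we let it agree with $\mu$ after infeasible prefixes. The planned policy only plays actions supported by $\mu$, so it is feasible.

\begin{corollary}\label{cor:few}
In every PSR of rank at most $d$, \alg{} finds a feasible policy whose expected value is within $\eps$ of the best feasible policy. It uses $\poly(d,|\mathcal S|,H,|\A|,|\Ob|,1/\eps)$ simulator calls and time quasi-polynomial in the same parameters.
\end{corollary}

If the action may change at most $m$ times, then $|\mathcal S|\le(H|\A|)^{m+1}$. Sequential testing, change detection and maintenance with few interventions are of this kind. For constant $m$ the number of interactions is polynomial. For polylogarithmic $m$ the running time is still quasi-polynomial. For a known POMDP, the Bayes filter implements the simulator, and Theorem~\ref{thm:plan} applies directly.

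\paragraph{Comparison with \cite{gc}.} Optimal stopping has $|\mathcal S|\le H+1$. Theorem~\ref{thm:plan} solves it to accuracy $\eps$, for any process with a simulator and payoffs in $[0,1]$, at cost $(H/\eps)^{O(\log(2H)\log(1/\eps))}$. The scheme of Goldberg and Chen is polynomial in $H$ for fixed $\eps$, but exponential in a power of $1/\eps$. Theirs is faster at constant accuracy. Ours remains quasi-polynomial at inverse-polynomial accuracy.

\subsection{Function Approximation without Resets}

Inequality \eqref{eq:combine} holds for any sequence of models. We may therefore replace our estimator by one for a realizable model class, as in \cite{zhan}.

\begin{corollary}\label{cor:class}
Suppose that the environment belongs to a known finite class $\F$. Run \alg{} with $\hP_t$ equal to the posterior mixture under the uniform prior. Then $O(C^2\log(2|\F|)/\eps^4)$ ordinary episodes give $\E[V^{\widehat\pi}]\ge V_C^*-\eps$. Each decision uses quasi-polynomially many conditional samples from the mixture.
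\end{corollary}

\begin{proof}
The prior mixture gives every transcript at least $1/|\F|$ times its true probability. Apply the chain rule over rounds, and then marginalize to one of the two episodes in each round. This gives $\E\sum_t\KL(\BP^{\nu_t}\,\|\,\hP_t^{\nu_t})\le\ln|\F|$, both for $\nu_t=\mu$ and for $\nu_t=\pi_t$. By Pinsker's inequality, both errors in \eqref{eq:combine} have expected average at most $\sqrt{\ln|\F|/(2T)}$.
\end{proof}

The statistical argument here is standard. The new feature is that no planning oracle is needed, for any size of the observation space.

\section{Conclusion}

Given a base policy and resets, every PSR can be learned from polynomially many interactions, and controlled in quasi-polynomial time, up to the best covered policy. The planning guarantee holds in all environments, where its quasi-polynomial form is necessary. Two questions remain. The first is the exact exponent for general environments. The second is whether low rank also permits polynomial running time. Theorem~\ref{thm:lower} does not rule this out.

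\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

At each level $h$, choose a basis $q^1,q^2,\dots$ of maximal volume among the predictive states of reachable histories. By Cramer's rule, every such predictive state has coordinates in $[-1,1]$ in this basis. The basis has at most $d$ elements and is used only in the analysis.

For a test $\omega$ at level $h$, let $\mP(\omega)$ be the maximum of $\BP(\omega\mid x)$ over reachable $x$ of length $h$. Then $\mP(\omega)\le\sum_iq^i(\omega)$. Adding a symbol at either end of $\omega$ cannot increase $\mP(\omega)$.

\subsection{Accuracy of the Table}

Call a trajectory $\tau$ \emph{typical} if
\[
\mP(\tau_{h+1:j})\le\Lambda\,\BP(\tau_{h+1:j}\mid\tau_h)\quad\text{for all }h<j,\qquad
\BP(y_h\mid\tau_{h-1})\ge1/\Lambda\quad\text{for all }h .
\]
Under any policy,
\[
\E\big[q^i(\tau_{h+1:j})/\BP(\tau_{h+1:j}\mid\tau_h)\ \big|\ \tau_h\big]\le1 ,
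\]
because running the continuation of the policy against the dynamics $q^i$ defines a probability distribution. Also, a given step has probability below $1/\Lambda$ with chance at most $|\Ob|/\Lambda$. By Markov's inequality and a union bound, a trajectory is atypical with probability at most $(H^2d+H|\Ob|)/\Lambda=1/(2T^2)$.

Let $\mathcal E$ be the event that all $2T$ collected trajectories are typical and all one-step estimates have error at most $\eta_0$. Then $\Pr(\mathcal E)\ge1-2/T$. Let $\mathcal E_t\supseteq\mathcal E$ be the same event for the data gathered before round $t$.

\begin{lemma}\label{lem:table}
On $\mathcal E_t$, every table entry for a stored probe of weight $w$ has error at most $\eta w$. In particular, $w/2\le\widetilde w\le2w$.
\end{lemma}

\begin{proof}
Let the probe have test $\omega=\tau_{h+1:j}\,y$, and let $x$ be a reachable history of length $h$ for which $\tP(\omega\mid x)$ is computed. We show by induction on the length of $\omega$ that
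\begin{equation}\label{eq:table}
|\tP(\omega\mid x)-\BP(\omega\mid x)|\le2H\Lambda^3\eta_0w\le w .
\end{equation}
Let $p_l$ and $\widetilde p_l$ be the true and estimated factors along $\omega$ after $x$. Then
\[
\prod_l\widetilde p_l-\prod_lp_l=\sum_l\Big(\prod_{i<l}\widetilde p_i\Big)(\widetilde p_l-p_l)\Big(\prod_{i>l}p_i\Big).
\]
If $p_i=0$ then $\widetilde p_i=0$, so nonzero terms involve only reachable histories.

For $l\le j$, factor the weight along the probe's own trajectory as $w=w_{<l}w_lw_{>l}$. By typicality and the induction hypothesis, the first product is at most $2\Lambda w_{<l}$. The last product is at most $\Lambda w_{>l}$, and $w_l\ge1/\Lambda$. So the term is at most $2\Lambda^3\eta_0w$ in absolute value. The term for $y$, if present, is at most $2\Lambda\eta_0w$. There are at most $H$ terms, which proves \eqref{eq:table}.

A symbol $y'$ in front of the test adds at most $\eta_0\mP(\omega)\le\eta_0\Lambda w$. The total error is thus at most $3H\Lambda^3\eta_0w=\eta w$.
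\end{proof}

\subsection{Counting Unfamiliar Trajectories}

At level $h<H$, a trajectory has a \emph{state vector}, namely the coordinate vector of $q_{\tau_h}$. Each of its probes has a \emph{probe vector} $(q^i(\omega)/w)_i$. For a typical trajectory, all these vectors have Euclidean norm at most $\Lambda\sqrt d$.

For each level and each of the two kinds of vectors, let $G=\eta^2\,\mathrm{Id}+\sum_lv_lv_l^\top$, where the sum is over the vectors stored before the current round. Call a trajectory \emph{familiar} if each of its vectors $v$ satisfies $v^\top G^{-1}v\le1$ for the corresponding $G$. In that case,
\begin{equation}\label{eq:span}
v=\sum_l\alpha_lv_l+\eta e,\qquad \|\alpha\|_1\le\Gamma,\qquad\|e\|_2\le1 .
\end{equation}
Indeed, take $\alpha_l=v_l^\top G^{-1}v$ and $e=\eta G^{-1}v$. Then $\|\alpha\|_2^2+\|e\|_2^2=v^\top G^{-1}v\le1$, and there are at most $\Gamma$ stored vectors.

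A round with an unfamiliar trajectory at least doubles the determinant of one of the $2H$ matrices $G$. On $\mathcal E$, all their eigenvalues stay in $[\eta^2,\eta^2+\Gamma d\Lambda^2]$. So on $\mathcal E$ the number of such rounds is at most
\begin{equation}\label{eq:count}
2Hd\log_2\big(1+\Gamma d\Lambda^2/\eta^2\big).
\end{equation}

\subsection{Accuracy of the Linear Program}

\begin{lemma}\label{lem:lp}
On $\mathcal E_t$, every typical and familiar trajectory satisfies $\hP_t(\tau_H)\ge(1-1/T)\BP(\tau_H)$.
\end{lemma}

\begin{proof}
No trajectory is familiar in the first round, so assume $t\ge2$. Fix $j<H$, consider the program for $\tau_j$, and write $P_h=\BP(\tau_h)$. Given vectors $c_h$, define functions on tests by
\[
z_h=\sum_xc_h(x)q_x,\qquad \Delta_h(\omega)=z_h(\omega)-z_{h-1}(y_h\omega).
\]
If \eqref{eq:lp1} holds, Lemma~\ref{lem:table} shows that the left side of \eqref{eq:lp2} differs from $|\Delta_h(\omega)|$ by at most $2\Gamma\eta\,m_{h-1}w$.

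\emph{The program is feasible.} For $h\ge1$, apply \eqref{eq:span} to the state vector of $\tau_h$. Set $m_h=P_h$ and $c_h=P_h\alpha$, merging repeated histories. Then $z_h=P_h(q_{\tau_h}-\eta e_h)$ for a function $e_h$ with $|e_h(\omega)|\le d\,\mP(\omega)$. Put $e_0=0$. Evaluating at the empty test gives $\sum_xc_h(x)\ge(1-\eta d)P_h\ge m_h/2$, so \eqref{eq:lp1} holds.

The exact states satisfy $P_hq_{\tau_h}(\omega)=P_{h-1}q_{\tau_{h-1}}(y_h\omega)$. Hence $|\Delta_h(\omega)|\le2\eta d\Lambda P_{h-1}w$ for each stored probe. The left side of \eqref{eq:lp2} is therefore at most
\[
2\eta(d\Lambda+\Gamma)m_{h-1}w\le\zeta m_{h-1}w/2\le\zeta m_{h-1}\widetilde w .
\]

\emph{Every solution is accurate.} Take any solution. For each stored probe at level $h$,
\[
|\Delta_h(\omega)|/w\le(2\zeta+2\Gamma\eta)m_{h-1}\le3\zeta m_{h-1}.
\]
Since $q_x(y_h\,\cdot)=\BP(y_h\mid x)\,q_{xy_h}$, the function $\Delta_h$ is a combination of predictive states at level $h$. Its coordinates are at most $2\Gamma m_{h-1}$ in absolute value. The quantity $\Delta_h(\omega)/w$ is the inner product of these coordinates with the probe vector. By \eqref{eq:span}, each probe of $\tau$ itself therefore satisfies
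\begin{equation}\label{eq:own}
|\Delta_h(\omega)|/w\le\big(3\Gamma\zeta+2\Gamma\sqrt d\,\eta\big)m_{h-1}\le4\Gamma\zeta\,m_{h-1}.
\end{equation}

For $i\le j$ and $y\in\Sigma\cup\{\emptyset\}$, we have the telescoping identity
\[
z_i(y)-P_i\,\BP(y\mid\tau_i)=\sum_{h=1}^i\Delta_h(\tau_{h+1:i}\,y).
\]
The $h$-th term belongs to a probe of $\tau$ of weight $P_i/P_h\le\Lambda P_i/P_{h-1}$. If $m_h\le4P_h$ for all $h<i$, then \eqref{eq:own} gives
\begin{equation}\label{eq:tele}
\big|z_i(y)-P_i\,\BP(y\mid\tau_i)\big|\le16H\Lambda\Gamma\zeta P_i\le P_i .
\end{equation}
Taking $y=\emptyset$ yields $m_i\le2z_i(\emptyset)\le4P_i$. By induction, \eqref{eq:tele} holds for all $i\le j$.

Replacing $\BP$ by $\tP$ in $z_j(y)$ changes it by at most $4\Gamma\eta_0P_j$. So the sum in \eqref{eq:model}, divided by $P_j$, is within
\[
\nu:=20H\Lambda\Gamma\zeta=\frac1{2TH\Lambda}
\]
of $\BP(o\mid\tau_j,a)$, for all $a$ and $o$. The realized symbol has probability $p=\BP(y_{j+1}\mid\tau_j)\ge1/\Lambda$, so the model gives it probability at least
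\[
\frac{p-\nu}{1+|\Ob|\nu}\ge(1-2\Lambda\nu)\,p=\Big(1-\frac1{TH}\Big)p .
\]
Multiplying over $j$ proves the lemma.
\end{proof}

For any policy $\pi$, we have $\mathrm{err}_t(\pi)=\E^\pi\big[(1-\hP_t(\tau_H)/\BP(\tau_H))_+\big]$. On $\mathcal E_t$, Lemma~\ref{lem:lp} bounds this by $1/T$ plus the probability that $\pi$ produces an atypical or unfamiliar trajectory. Both $\mu$ and $\pi_t$ are run in round $t$, so for either of them
\[
\E[\mathrm{err}_t(\pi)]\le\frac1T+\Pr(\mathcal E^c)+\Pr(\mathcal E\text{ holds and round }t\text{ has an unfamiliar trajectory}).
\]
Summing over $t$ and using \eqref{eq:count} proves Lemma~\ref{lem:est}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Part (a)}

We use the standard combination lock. Let $k=\lfloor\log_2C\rfloor$, and draw a uniform key in $\A^k$. All observations are constant except the last, which reports whether the first $k$ actions matched the key. This bit is the reward.

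Each level has at most two predictive states, so the rank is at most two. Playing the key and then following $\mu$ is $C$-covered, so $V_C^*=1$. A call tests at most one key. After $n$ calls, the output policy therefore has expected value at most $(n+1)2^{-k}$. Hence $n\ge2^{k-1}-1\ge C/4-1$.

\subsection{Part (b): Construction}

The hard environment is a hierarchy of random walks. Each walk is driven either by the actions or by the observations, and it is expensive to find out which. Set
\[
p=\frac1{12R},\quad k=\Big\lfloor\frac{\ln C}{66\ln(1/p)}\Big\rfloor,\quad
L=\Big\lfloor\frac{H-2}k\Big\rfloor-1,\quad
\theta=\sqrt{2\ln\frac1p},\quad s=\ln\frac k{\eps p},\quad u=\frac s{\sqrt L}.
\]
For large $C$, the hypotheses give $k\ge1$, $s\le3\ln C$ and $L\ge H/(2\ln C)$. Consequently $1\le\theta\le\sqrt L/4$ and $u\le H^{-1/3}$. We identify $\A$ with $\{\pm1\}$.

\begin{itemize}
\item \textbf{Steps.} The first action selects one of two \emph{nodes} of level $0$. Then come $k$ blocks. A block has $L$ rounds, each consisting of an action and a uniform observation in $\{\pm1\}$. It ends with an exit step, whose action is ignored and whose observation is uniform in $[M]$. The contents of the block select a child of the current node. After $k$ blocks, one more observation reveals a \emph{label} in $\{0,1\}$ attached to the current node. This label is the reward. Any remaining steps are trivial.

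\item \textbf{Labels.} A uniformly random node $a^*$ of level $0$ has label $1$, and the other has label $0$. Each node $v$ has its own independent uniform signs $\chi_v(\cdot)$, indexed by partial blocks. For a child of $v$ reached by $(a_1,o_1,\dots,a_L,o_L)$ and any exit, let
\[
S=\begin{cases}
\sum_{i=1}^L\chi_v(a_1,o_1,\dots,a_{i-1},o_{i-1})\,a_i&\text{if $v$ has label }1,\\[2pt]
\sum_{i=1}^L\chi_v(a_1,o_1,\dots,o_{i-1},a_i)\,o_i&\text{if $v$ has label }0 .
\end{cases}
\]
Given the signs, the children get independent labels, equal to $1$ with probability
\[
\psi(S)=\big(1+\exp(-s(S/\sqrt L-2\theta))\big)^{-1}.
\]
\end{itemize}
All signs and labels are drawn once, and they define the environment.

Let $\mathcal G$ be the event that, for every node and every sequence of $L$ rounds, the fraction of the $M$ exits with label $1$ is at most $\psi(S)+p$. By Hoeffding's inequality, $\Pr(\mathcal G^c)\le2k(4^LM)^ke^{-2Mp^2}$. We choose $M$ so large that this is at most $1/8$.

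\subsection{Part (b): The First Action Matters}

\emph{A good covered policy exists.} At a node with label $1$, the $L$ summands of $S$ are independent uniform signs under $\mu$. A policy that knows $\chi_v$ can choose them. Consider the policy that plays $a^*$ and, at each node with label $1$, draws the summands from the uniform law conditioned on $S\ge3\theta\sqrt L$. It follows $\mu$ elsewhere.

Let $\beta$ be the probability of this event for uniform signs. Independent signs of mean $4\theta/\sqrt L$ give the event probability at least $1/2$, by Hoeffding's inequality. Their relative entropy from uniform signs is at most $16\theta^2$. Data processing then gives $\frac12\ln(1/\beta)-\ln2\le16\theta^2$, so $\beta\ge p^{65}$. The policy's ratio is thus at most $2p^{-65k}\le C$.

In each block, the policy loses the label $1$ with probability at most $e^{-s\theta}\le\eps/k$, on average over the environment. Hence
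\begin{equation}\label{eq:good}
\E[V_C^*]\ge1-\eps .
\end{equation}

\emph{A wrong first action is costly.} Fix an environment in $\mathcal G$. At a node with label $0$, the sum $S$ is a simple random walk under every policy, because each observation is a fresh uniform sign. So $S>\theta\sqrt L$ with probability at most $e^{-\theta^2/2}=p$. Otherwise $\psi(S)\le e^{-s\theta}\le p$. The next label is therefore $1$ with probability at most $3p$. After a wrong first action, the reward is $0$ with probability at least
\begin{equation}\label{eq:bad}
(1-3p)^k\ge e^{-6pk}\ge\sqrt\eps .
\end{equation}

\subsection{Part (b): The First Action Is Hard to Find}

\begin{lemma}\label{lem:gadget}
Fix $j$ children of a node $v$, and a pattern of labels for them. The probabilities of this pattern under the two labels of $v$ differ by a factor of at most $e^{2j^2u}$.
\end{lemma}

\begin{proof}
Before each round, group the $j$ children according to their partial blocks. Call the round \emph{quiet} if no group splits during it. At most $j-1$ rounds are not quiet.

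In a quiet round, under either label of $v$, the summand of $S$ is constant within each group. It is uniform and independent across groups. Different rounds use different signs. We can therefore couple the two cases so that all quiet summands agree. Each child's sum then changes by at most $2j$. Both $\ln\psi$ and $\ln(1-\psi)$ are $u$-Lipschitz. So, given the signs, the probability of the pattern changes by a factor of at most $e^{2j^2u}$. Averaging over the coupling proves the lemma.
\end{proof}

A simulator call reveals at most one label of level $k$. We generate labels on demand, and consult a parent only when necessary. This device is taken from composition arguments in query complexity \cite{glss}. Let $J=\lceil u^{-1/3}\rceil$.

Suppose that the label of a new child of $v$ is requested, and that it is the $j$-th such child. Let $\alpha_0$ and $\alpha_1$ be its conditional probabilities of having label $1$, given the earlier answers for children of $v$ and given that $v$ has label $0$ or $1$, respectively. Draw a fresh uniform $Z\in[0,1]$, and answer $\mathbf 1\{Z\le\alpha_\ell\}$, where $\ell$ is the label of $v$. We request $\ell$, by the same procedure, only if $j\ge J$ or $Z$ lies between $\alpha_0$ and $\alpha_1$. In all other cases the answer does not depend on $\ell$. Answers are stored, and a request at level $0$ reads $a^*$.

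This procedure has the correct law for every adaptive sequence of requests, by induction on the level. Indeed, the procedure at level $i+1$ together with its caller is an adaptive caller for level $i$. So we may regard the labels of level $i$ as drawn in advance. Given these labels, the families of children are independent, and the procedure samples each family by the chain rule.

By Lemma~\ref{lem:gadget}, the ratio of $\alpha_0$ and $\alpha_1$ is at most $e^{4j^2u}$ in either direction. For $j<J$, this gives $|\alpha_0-\alpha_1|\le4j^2u\le4u^{1/3}$. Let $n_i$ be the number of distinct labels requested at level $i$. At most $n_i/J$ parents have $J$ or more requested children. Therefore, for large $C$,
\[
\E[n_{i-1}]\le5u^{1/3}\,\E[n_i]\le H^{-1/10}\,\E[n_i].
\]

Suppose that an algorithm always makes at most $H^{k/10}/8$ calls before its first action. Then $a^*$ is read during these calls with probability at most $1/8$. Until it is read, the transcript is generated independently of $a^*$. So the first action is wrong with probability at least $3/8$. With probability at least $1/4$, it is wrong and $\mathcal G$ holds.

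By \eqref{eq:bad}, the algorithm's expected value is at most $1-\sqrt\eps/4<1-2\eps$. By \eqref{eq:good}, its guarantee then fails in some environment. Since $k=\Omega(\log C/\log(2R))$, part (b) follows.\qed

\end{document}
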